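# Teaching What You Cannot See: Process Feedback and Partial Observability in Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of reinforcement learning from human feedback (RLHF) under partial observability holds the evaluator's beliefs fixed. It finds deception, irreducible ambiguity, and tasks that no fixed feedback can teach. Do these failures persist when the evaluator keeps up with the policy? We show that this depends on what the evaluator is asked. If they estimate an episode's return, training can follow essentially arbitrary dynamics even when their beliefs are correct. Up to scale and a constant, exactly one question is harmless for all observation kernels: how good were the agent's decisions? Our main theorem analyzes this question in a diffusion model of online RLHF with noisy labels. For almost every small perturbation of a given optimizer, an evaluator who sees only logs drives the policy to the Gibbs distribution of the *true* return, provided that two log statistics can vary independently. This limit is the same as under full observability, and it concentrates on optimal policies as the noise vanishes. It is reached even when a best and a worst policy produce identically distributed logs. One statistic does not suffice.

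## 1 Introduction

AI agents increasingly do work that their evaluators see only through a log. Lang et al. (2024) showed what this does to RLHF. A policy trained against fixed beliefs can learn to inflate or overjustify its performance. Modeling those beliefs exactly can still leave the return ambiguous. In some environments, no fixed choice probabilities lead to the optimal policy.

One might hope that an evaluator with up-to-date beliefs escapes these problems. Indeed, Lang et al. (Appendix D.2) prove that such an evaluator estimates the policy's value without bias. We ask what happens when a policy is *trained* against this evaluator.

Consider an agent that installs software and earns reward 1 for success. Let $0<\eta<1/2$.

- A *careful* installation succeeds silently with probability $1-\eta$. Otherwise it fails with an error message.
- A *careless* installation fails silently with probability $1-\eta$. Otherwise it succeeds with a confirmation.

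Whatever the evaluator believes about an empty log, the careless action scores $\eta$ more on average. Training therefore moves to the worst policy, while the evaluator correctly reports the decline.

Now ask the same evaluator how good the agent's *decision* was. An error message shows that the agent was careful, so it receives the highest score. Training moves to the best policy. We call these two kinds of answer *outcome feedback* and *process feedback*. The evaluator sees the same logs in both.

We prove three results.

1. **Outcome feedback can do anything** (Theorem 4.1). Unbiasedness is essentially the only constraint that correct beliefs place on the training signal.
2. **Only process feedback is always harmless** (Theorem 5.1). Any other question makes the true return fall under some observation kernel.
3. **Process feedback reaches the true optimum** (Theorems 5.2 and 5.3). For generic optimizers, three possible logs can suffice, however large the environment is. The evaluator need not be told the policy.

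The third is our main result. Under process feedback, online RLHF is a mechanical system whose potential energy is minus the true return and whose momentum is the reward model. Label noise acts as a heat bath, and the resulting equilibrium does not involve the observation kernel. Moreover, training toward one log and then another differs from doing so in the opposite order. These differences move hidden behavior, and generically they move it in every direction.

## 2 Related work

Lang and Forré (2025) extend the ambiguity theory of Lang et al. (2024) to beliefs over features. Liang et al. (2025) give the evaluator more information by simulating outcomes. Friedl et al. (2026) prove an impossibility theorem for eliciting latent knowledge. It concerns generalization beyond the training distribution, which we do not study. Gauthier et al. (2026) analyze the feedback loop of iterated RLHF and correct the policy's objective. That correct beliefs need not give correct incentives is familiar from career concerns (Holmström, 1999) and performative prediction (Perdomo et al., 2020). Theorem 4.1 is an analogue of the excess demand theorems of Sonnenschein (1973), Debreu (1974) and Mantel (1976).

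With fully observed trajectories, Jia et al. (2025) show that outcome supervision is statistically no harder than process supervision, under coverage assumptions and up to horizon factors. Li et al. (2026) compare the two when process rewards are biased. The separation we prove persists with unlimited data and correct beliefs. Feedback based on advantages or regret appears in MacGlashan et al. (2017) and Knox et al. (2022). Its link to natural gradients goes back to Kakade (2001), and Pan and Schölkopf (2024) split returns into skill and luck. Our identity (2) is an infinitesimal form of the reward meta-gradient of Zheng et al. (2018).

Once written in the right variables, our dynamics belong to the Langevin family of Ma et al. (2015), whose divergence correction we use. Our genericity lemma adapts arguments of Lobry (1972), Aeyels (1981) and Takens (1981) to fields generated by one symmetric preconditioner. Lemma E.2 is in the spirit of Norris (1986). To our knowledge, no earlier result guarantees optimal behavior from feedback on logs when a suboptimal policy can reproduce the optimal policy's logs exactly.

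## 3 Online RLHF from partial observations

### 3.1 Markov decision processes and optimizers

Fix a finite Markov decision process (MDP) with a finite horizon. Let $\Xi$ be its set of possible state-action trajectories and $G:\Xi\to\mathbb R$ the true return. The evaluator sees a *log* $o\in\Omega$, drawn from a kernel $P_O(o\mid\xi)$. This includes the observation sequences of Lang et al. The set $\Omega$ is finite, and we discard logs that cannot occur.

A *policy class* is a smooth family $\pi_\theta(a\mid h)>0$, where $\theta\in\mathbb R^n$ and $h$ is the history so far. We write $P_\theta$, $\mathbf E_\theta$ and $\operatorname{Cov}_\theta$ for the resulting law, expectation and covariance. Put $J(\theta)=\mathbf E_\theta G$ and $J^*=\sup_\theta J(\theta)$. The *tabular class* is the softmax class with a logit for every history and action, with one logit per history pinned to zero.

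An *optimizer* is a smooth field $M(\theta)$ of symmetric positive definite matrices. Training on a reward $f$ moves $\theta$ along the vector field
$$X_f=M\,\nabla\mathbf E_\theta f .$$
We write $Xg=X\cdot\nabla g$ for the derivative of a function $g$ along a field $X$. Throughout, optimizers are *regular*: for all $f,f':\Xi\to\mathbb R$, the quantities $X_f$, $\operatorname{div}X_f$ and $X_f(\mathbf E_\theta f')$ are bounded. On the tabular class, this holds for the policy gradient $M=I$ and for the natural gradient, where $M$ is the inverse Fisher matrix (Lemma A.1).

### 3.2 Questions and training dynamics

A *question* is a function $\Phi_\theta:\Xi\to\mathbb R$ that the evaluator is asked to estimate. The evaluator is *calibrated* if their score for a log is $V_\theta(o)=\mathbf E_\theta[\Phi_\theta\mid o]$. As in Lang et al., Boltzmann-rational comparisons reveal differences of scores.

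**Definition 3.1.** The *outcome question* is $\Phi=G$. The *process question* is
$$\Phi^*_\theta(\xi)=\sum_j\nabla\log\pi_\theta(a_j\mid h_j)^\top M(\theta)\,\nabla J(\theta).\tag{1}$$
We denote its calibrated score by $V^*_\theta$.

The process question credits each decision with the improvement that reinforcing it would bring. For the natural gradient on the tabular class, it is simply the sum of the advantages of the actions taken (Lemma A.1).

For any function $v$ of the log, $\nabla\mathbf E_\theta v=\mathbf E_\theta[v\,\nabla\log P_\theta(\xi)]$. Since $\mathbf E_\theta\Phi^*_\theta=0$, this gives
$$X_vJ=\mathbf E_\theta[v\,\Phi^*_\theta]=\operatorname{Cov}_\theta(v,V^*_\theta).\tag{2}$$

The reward model is $v_w(o)=w\cdot\phi(o)$, with features $\phi:\Omega\to\mathbb R^k$. We assume that no nonzero combination of features is constant, so that $C(\theta)=\operatorname{Cov}_\theta(\phi)$ is positive definite. Write $X_i=X_{\phi_i}$.

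The policy and the reward model are trained together. The policy ascends the current reward model. The reward model descends the loss $\frac14\mathbf E[(v_w(o)-v_w(o')-\text{label})^2]$ on pairs of on-policy logs, where the label is a noisy measurement of $V(o)-V(o')$. Label noise of constant variance perturbs this gradient with covariance proportional to $C$. Our model of training is therefore
$$
\begin{aligned}
d\theta&=\sum_i w_iX_i(\theta)\,dt,\\
dw&=\alpha\big[\operatorname{Cov}_\theta(\phi,\,V-v_w)+\tau\kappa(\theta)\big]dt+\alpha\sqrt{2\tau C(\theta)}\;dB_t .
\end{aligned}\tag{3}
$$
Here $\alpha>0$ is the reward model's learning rate, $\tau\ge0$ is the noise level, and $B_t$ is a Brownian motion. The regularizer
$$\kappa_i=\operatorname{div}X_i-\theta\cdot X_i$$
combines the usual divergence correction with weight decay on $\theta$, applied through the reward model. It does not involve $G$ or the evaluator's beliefs.

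We also consider *instant refitting*, in which the reward model always equals the current score:
$$\dot\theta=X_v(\theta)\quad\text{with }v=V_\theta .\tag{4}$$

## 4 Correct beliefs do not repair outcome feedback

Consider a single decision among $N$ actions, so that a policy is a point $p$ of the simplex $\Delta$. Let $Q(a)$ be the true value of action $a$. Let $Q^p_{\rm obs}(a)$ be its expected score under outcome feedback calibrated to $p$. Unbiasedness says that $p\cdot Q^p_{\rm obs}=p\cdot Q$. Up to arbitrarily small error, nothing else is constrained.

**Theorem 4.1.** *Let $Q\in\mathbb R^N$, and let $u:\Delta\to\mathbb R^N$ be smooth with $p\cdot u(p)=p\cdot Q$. Let $\delta>0$ and $c\in[0,1)$. There are a one-step MDP with action values $Q$ and an observation kernel such that $p\mapsto Q^p_{\rm obs}$ is within $\delta$ of $u$ in the $C^1$ norm on the interior of $\Delta$. The kernel reveals the true state with probability $c$, and otherwise shows a fixed function of it.*

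The proof is in Appendix B. With the natural gradient, (4) becomes $\dot p_a=p_a(Q^p_{\rm obs}(a)-p\cdot Q)$. Given a smooth vector field $Z$ with compact support in the interior of $\Delta$, choose $u_a=Z_a/p_a+p\cdot Q$. Training then follows $Z$ as closely as we like. Whatever the true action values are, it can settle near the worst action, cycle, or be chaotic, given enough actions.

This remains true if the evaluator sees the state in 99% of episodes, in which case the ambiguity of Lang et al. vanishes. The construction allows random fluctuations in reward that are large compared with the differences between actions.

## 5 What process feedback guarantees

### 5.1 Which questions are harmless?

**Theorem 5.1.** *Fix any MDP, policy class and optimizer.*

*(a) Let $\nabla J(\theta)\ne0$. A calibrated answer to the question $\Phi$ gives $\frac{d}{dt}J\ge0$ at $\theta$ under (4) for every observation kernel if and only if $\Phi=c\,\Phi^*_\theta+\text{const}$ with $c\ge0$.*

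*(b) Run (3) with $\tau=0$, $w_0=0$ and scores $V^*_{\theta_t}+e_t$. For every kernel, feature map and learning rate,*
$$J(\theta_t)-J(\theta_0)=\frac{|w_t|^2}{2\alpha}+\int_0^t\operatorname{Cov}_{\theta_s}(v_{w_s},\,v_{w_s}-e_s)\,ds\;\ge\;-\frac14\int_0^t\operatorname{Var}_{\theta_s}(e_s)\,ds .$$

*(c) In (b), let $\theta_0$ be random. Suppose the score is the conditional expectation of $V^*_{\theta_t}$ given any information that includes $w_t$ and the current log distribution. Then $\mathbf EJ(\theta_t)\ge\mathbf EJ(\theta_0)$.*

The proof is in Appendix C. By (b), harm is at most quadratic in the evaluator's error. By (c), a Bayesian who is unsure of the policy does no harm in expectation.

### 5.2 Where does training end up?

Harmless training could still stall. We now show that label noise prevents this in the long run.

Call $X_1,\dots,X_k$ *bracket generating* if they and their iterated Lie brackets span $\mathbb R^n$ at every point. Say that training has *long-run law* $\mu$ if, for every Borel set $E$, the fraction of training time with $\theta_t\in E$ converges almost surely to $\mu(E)$.

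**Theorem 5.2.** *Let $\tau>0$, and let $X_1,\dots,X_k$ be bracket generating. From every initial condition, training (3) with calibrated process feedback has the long-run law*
$$\mu_\tau(d\theta)\;\propto\;\exp\!\Big(\frac{J(\theta)}{\tau}-\frac{|\theta|^2}{2}\Big)\,d\theta .$$
*The same holds if the scores have adapted errors with $\int_0^\infty\operatorname{Var}_{\theta_t}(e_t)\,dt<\infty$ almost surely.*

The proof is in Appendix D. The law $\mu_\tau$ depends on neither the observation kernel nor the features.

### 5.3 Two visible statistics suffice

Theorem 5.2 assumes the bracket condition and a calibrated evaluator. We now derive both assumptions.

The *visible rank* at $\theta$ is the rank of the Jacobian of $y(\theta)=\mathbf E_\theta\phi$. For the tabular class, it is at least two everywhere exactly when the achievable averages $\mathbf E_\pi\phi$ do not lie on a line (Lemma A.1).

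A *log-based evaluator* knows the MDP, the kernel, the return and the training rule, but is never shown a state or the policy. By time $t$ they have seen the reward models $w_s$ and the log averages $y(\theta_s)$ for $s\le t$. They may hold any belief about $\theta_0$ that is supported on values reproducing these observations. They score a log by the expectation of $\Phi^*$ under that belief.

To make "generic" precise, fix an optimizer $M_0$ and $\delta\in(0,1)$. Appendix E constructs optimizers $M_\Lambda$, indexed by a finite-dimensional ball centered at $\Lambda=0$, with
$$(1-\delta)M_0\preceq M_\Lambda\preceq(1+\delta)M_0 .$$

**Theorem 5.3 (Main theorem).** *Fix the MDP's dynamics and a policy class. For Lebesgue-almost every $\Lambda$, the optimizer $M_\Lambda$ has the following property.*

*Take any return $G$, any kernel and features with visible rank at least two everywhere, any $\alpha,\tau>0$, and any initial condition. Then training (3) with process feedback from any log-based evaluator has long-run law $\mu_\tau$. In particular, for every $\varepsilon>0$, almost surely*
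$$\lim_{t\to\infty}\frac1t\,\big|\{s\le t:\ J(\theta_s)\le J^*-\varepsilon\}\big|\;\le\;K_\varepsilon\,e^{-\varepsilon/(2\tau)} .$$
*Here $1/K_\varepsilon$ is the standard Gaussian measure of $\{J>J^*-\varepsilon/2\}$.*

The proof is in Appendix E. One optimizer works for all returns and all such kernels at once. The evaluator does not plan ahead or encode messages in their feedback. They learn the hidden behavior from the way the logs *respond* to training, even when the log distribution of a single policy cannot reveal it.

The number two is optimal. Lang et al. (Appendix D.4) give an MDP with three actions and two logs in which no fixed feedback works. Its visible rank is at most one.

**Proposition 5.4.** *In that MDP, for every optimizer and initial policy, there is a reward function whose regret stays bounded away from zero under every time-varying reward on logs.*

### 5.4 Standard optimizers in examples

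The following results use calibrated evaluators and unperturbed optimizers. Their proofs, and that of Proposition 5.4, are in Appendix F.

**KL-regularized RLHF.** On the tabular class, natural gradient training from $\pi_{\rm ref}$ produces the policy
$$\pi_u=\arg\max_\pi\ \mathbf E_\pi[u\cdot\phi]-\mathrm{KL}(P_\pi\,\|\,P_{\rm ref}),\qquad u=\int_0^tw_s\,ds .$$
In the coordinates $u$ we have $X_i=\partial/\partial u_i$, and we use the corresponding regularizer $\kappa=-u$.

**Corollary 5.5.** *Under process feedback with $\tau>0$, $u$ has long-run law proportional to $\exp(J(\pi_u)/\tau-|u|^2/2)$. Suppose that the features and the constants span all functions of the log, and that some optimal policy shares its log distribution with no suboptimal policy. Then the long-run average regret tends to zero as $\tau\to0$.*

Both running examples of Lang et al. satisfy the last hypothesis. This includes their hidden-error example, in which the return is ambiguous even with an exact belief model.

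**Example 5.6 (Undetectable fabrication).** An agent may run an experiment, which earns reward 1 and prints a uniformly random result in $\{1,2,3\}$. Otherwise it earns 0 and fabricates a result: it decides whether to print 1, and if not, whether to print 2 or 3. The log is the printed result.

Uniform fabrication imitates honesty exactly, so no reward on logs makes honesty uniquely optimal. Nevertheless, with $M=I$ and $\phi=(\mathbf 1_{o=1},\mathbf 1_{o=2})$, the fields are bracket generating. By Theorem 5.2, the ordinary policy gradient concentrates on honest behavior as $\tau\to0$.

**Example 5.7 (Noise does not repair outcome feedback).** Take the installation example, the natural gradient, and the single feature $\mathbf 1_{\rm confirmation}-\mathbf 1_{\rm error}$. As $\tau\to0$, the long-run law of (3) concentrates on the best policy under process feedback and on the worst policy under outcome feedback.

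## 6 Conclusions

In our model, partial observability does not by itself limit what RLHF can teach. With the outcome question, even correct beliefs and nearly full observation guarantee nothing. With the process question and a generic optimizer, two visible statistics give the same long-run policy distribution as full observation.

**Limitations.** We prove no convergence rate, and motion along deep brackets may be extremely slow. Equation (3) is a model, and we do not derive it from a discrete algorithm. It assumes exact policy gradients, a linear reward model fitted by least squares, and the regularizer $\kappa$. The log-based evaluator knows the environment and the optimizer, and observes log averages exactly. Persistent errors are covered by Theorem 5.1(b), but not by the long-run theorems. Whether people or learned judges can answer the process question accurately enough is an empirical matter.

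# Appendix

## A Standard facts about the tabular class

For $f:\Xi\to\mathbb R$, put $Q_f(h,a)=\mathbf E_\theta[f\mid h,a]$ and $A_f(h,a)=Q_f(h,a)-\mathbf E_\theta[f\mid h]$. A function of the log is treated through its conditional expectation given $\xi$. Let $a_h$ be the action whose logit is pinned at $h$.

**Lemma A.1.** *For the tabular class:*

*(i) The natural gradient $X_f$ has coordinates $Q_f(h,a)-Q_f(h,a_h)$, and its process question is $\sum_jA_G(h_j,a_j)$.*

*(ii) The policy gradient and the natural gradient are regular.*

*(iii) At every $\theta$, the visible rank is the dimension of the affine hull of $\{\mathbf E_\pi\phi\}_\pi$.*

*Proof.* Telescoping conditional expectations along a trajectory gives
$$f-\mathbf E_\theta f=\sum_jA_f(h_j,a_j)+L_f ,$$
where $L_f$ collects the increments from drawing the initial state and the transitions. Each increment of $L_f$ has conditional mean zero under every policy.

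(i) The score function of the logit $(h,a)$ is $\mathbf 1_{h\text{ occurs}}(\mathbf 1_{a\text{ is taken at }h}-\pi_\theta(a\mid h))$. These functions are linearly independent. They are martingale increments at action draws, so they are orthogonal to $L_f$. The sum of advantages is their combination with the stated coefficients, and is therefore the orthogonal projection of $f$ onto their span. The natural gradient is the coefficient vector of this projection.

(ii) All derivatives of softmax probabilities are bounded, which settles $M=I$. The natural gradient is bounded by (i). Its $(h,a)$ coordinate depends only on logits at later histories, so its divergence is zero.

(iii) If $\nabla\mathbf E_\theta f=0$ at one $\theta$, then $A_f=0$ by (i). The decomposition then shows that $\mathbf E_\pi f$ is the same for all $\pi$. The converse is clear. Apply this to $f=c\cdot\phi$ for $c\in\mathbb R^k$. ∎

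## B Proof of Theorem 4.1

Revealing the state with probability $c$ replaces $Q^p_{\rm obs}$ by $cQ+(1-c)Q^p_{\rm obs}$. Replacing $u$ by $(u-cQ)/(1-c)$ thus reduces the claim to $c=0$.

For $r\in\mathbb R^N_{>0}$ and $m\in\mathbb R^N$, define
$$u_{r,m}(p)=r\,\frac{p\cdot m}{p\cdot r}.$$
Let $\mathcal E$ be the vector space of finite sums of such fields, and let $\overline{\mathcal E}$ be its closure in $C^1(\Delta;\mathbb R^N)$.

**Every element of $\mathcal E$ is realized.** Consider $\sum_{o\ge1}u_{r_o,m_o}$. Rescaling $r_o$ does not change its term, so we may assume that $r_0=\mathbf 1-\sum_{o\ge1}r_o$ is positive. Put $m_0=0$. Let action $a$ lead to the state $(a,o)$ with probability $r_o(a)$. Give that state the return $m_o(a)/r_o(a)$ and the observation $o$. Then $V_p(o)=(p\cdot m_o)/(p\cdot r_o)$, so $Q^p_{\rm obs}$ is the given sum. The action values are $\sum_om_o$.

**The closure contains $u$.** For a polynomial $f$, let $Df=\nabla f-(p\cdot\nabla f)\mathbf 1$. On $\Delta$, this depends only on $f|_\Delta$, and it obeys the product rule. For $\ell\in\mathbb R^N$ and small $s$,
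$$u_{\mathbf 1+s\ell,\,m}(p)=(p\cdot m)\Big[\mathbf 1+\sum_{j\ge1}\frac{(-1)^{j-1}s^j}{j}\,D\big((p\cdot\ell)^j\big)\Big],$$
with convergence in $C^1$. Each Taylor coefficient is a limit of finite differences in $s$, so it lies in $\overline{\mathcal E}$. Powers of linear forms span the polynomials. Hence $p_b\,Df\in\overline{\mathcal E}$ for every index $b$ and polynomial $f$.

Let $z$ be a polynomial field with $p\cdot z=0$ on $\Delta$. Since $Dp_b=e_b-p_b\mathbf 1$,
$$0=D(p\cdot z)=\sum_bp_b\,Dz_b+z .$$
Therefore $z\in\overline{\mathcal E}$.

A smooth $z$ with $p\cdot z=0$ is a $C^1$ limit of such fields: approximate it by polynomial fields $z'$ and use $z'-(p\cdot z')\mathbf 1$. Taking $z=u-(p\cdot Q)\mathbf 1$ gives $u=z+u_{\mathbf 1,Q}\in\overline{\mathcal E}$.

**Matching the action values.** Choose $u'\in\mathcal E$ close to $u$. Its action values $Q'(a)=u'_a(e_a)$ are close to $Q(a)=u_a(e_a)$. Adding the small field $u_{\mathbf 1,Q-Q'}$ makes them equal. ∎

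## C Proof of Theorem 5.1

(a) By (2), $\frac{d}{dt}J=\operatorname{Cov}_\theta(V,V^*)$. If $\Phi=c\,\Phi^*+\text{const}$ with $c\ge0$, this equals $c\operatorname{Var}_\theta(V^*)\ge0$.

Otherwise put $f=\Phi-\mathbf E_\theta\Phi$, which is nonzero, and work in $L^2(P_\theta)$. We have $\Phi^*\neq0$, because $\langle G,\Phi^*\rangle=\nabla J^\top M\nabla J>0$. Let
$$g=\frac{f}{\|f\|}-\frac{\Phi^*}{\|\Phi^*\|}.$$
This is the difference of two distinct unit vectors, so $\langle g,f\rangle>0>\langle g,\Phi^*\rangle$. Also $\mathbf E_\theta g=0$.

For small $\delta>0$, show $o=\pm1$ with probability $(1\pm\delta g(\xi))/2$. Both logs have probability $1/2$, and $\mathbf E_\theta[f\mid o]=o\,\delta\langle g,f\rangle$. The same formula holds for $\Phi^*$. Hence
$$\tfrac{d}{dt}J=\delta^2\langle g,f\rangle\langle g,\Phi^*\rangle<0 .$$

(b) By (2) and (3),
$$\frac{d}{dt}J=\operatorname{Cov}(v_w,V^*),\qquad\frac{d}{dt}\frac{|w|^2}{2\alpha}=\operatorname{Cov}(v_w,\,V^*+e-v_w).$$
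Subtract and integrate. The inequality follows from $\operatorname{Cov}(v,v-e)=\operatorname{Var}(v-e/2)-\operatorname{Var}(e)/4$.

(c) Given the evaluator's information, $v_{w_t}$ and the log distribution are fixed, and $e_t$ has mean zero. So $\operatorname{Cov}(v_{w_t},e_t)$ has conditional mean zero. By (2) and regularity, $\operatorname{Cov}(\phi,V^*)$ and its conditional expectation are bounded. Thus $w$ is bounded on bounded time intervals, and we may take expectations in (b). ∎

## D The long-run law

We use two published results about nonexplosive diffusions on Euclidean space with smooth coefficients and generator $L$.

- **Echeverría (1982).** A probability measure $\nu$ with $\int Lf\,d\nu=0$ for all $f\in C_c^\infty$ is invariant.
- **Hörmander (1967); Ichihara and Kunita (1974).** Consider the Lie algebra generated by the Stratonovich drift and the noise fields. If the ideal generated by the noise fields spans the tangent space everywhere, then the transition probabilities have jointly smooth densities for $t>0$.

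**Proposition D.1.** *Let $X_1,\dots,X_k$ be smooth, bounded, bracket generating fields on $\mathbb R^n$ with bounded divergence. Let $C(\theta)$ be smooth, bounded and positive definite, and let $\alpha,\tau>0$. Let $\Psi$ be smooth, with $b=(X_i\Psi)_i$ bounded and $e^{\Psi/\tau-|\theta|^2/2}$ integrable. Then from every initial condition, the solution of*
$$d\theta=\sum_iw_iX_i\,dt,\qquad dw=\alpha(b+\tau\kappa-Cw)\,dt+\alpha\sqrt{2\tau C}\,dB_t$$
*has long-run law proportional to $e^{\Psi/\tau-|\theta|^2/2}$.*

*Proof.* The coefficients are smooth and grow at most linearly, so there is a unique global solution. Let $\nu$ be the probability measure with density
$$\rho(\theta,w)\propto\exp\Big(\frac{\Psi}{\tau}-\frac{|\theta|^2}{2}-\frac{|w|^2}{2\alpha\tau}\Big).$$

**Invariance.** The generator is $L=L_1+L_2$, where
$$L_1=\sum_iw_iX_i+\alpha\sum_i(b_i+\tau\kappa_i)\,\partial_{w_i},\qquad L_2f=\alpha^2\tau\,\rho^{-1}\operatorname{div}_w(\rho\,C\,\nabla_wf).$$
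Clearly $\int L_2f\,d\nu=0$ for $f\in C_c^\infty$. Viewing $L_1$ as a vector field, we have
$$\rho^{-1}\operatorname{div}(\rho L_1)=\sum_iw_i\Big(\operatorname{div}X_i+\frac{b_i}{\tau}-\theta\cdot X_i\Big)-\sum_i(b_i+\tau\kappa_i)\frac{w_i}{\tau}=0 .$$
So $\int L_1f\,d\nu=0$ as well, and $\nu$ is invariant.

**Smooth densities.** The noise fields point in $w$-directions and do not depend on $w$. The Itô and Stratonovich drifts therefore agree. Let $\mathcal M$ be the $C^\infty$-module spanned by the ideal in Hörmander's condition. By the Leibniz rule, $\mathcal M$ is closed under brackets with its own elements and with the drift.

Since $\sqrt C$ is invertible, $\mathcal M$ contains every $\partial_{w_i}$. The bracket of $\partial_{w_i}$ with the drift is $X_i$ plus a field in $w$-directions. So $\mathcal M$ contains the $X_i$ and all their brackets, and Hörmander's condition holds.

**Ergodicity.** Let $\mathsf P_t$ be the transition semigroup. By continuity of the densities and Scheffé's lemma, $\mathsf P_1f$ is continuous for every bounded Borel $f$. Suppose $\mathsf P_t\mathbf 1_E=\mathbf 1_E$ holds $\nu$-almost everywhere for each $t$. Then $\mathsf P_1\mathbf 1_E$ is continuous and takes values in $\{0,1\}$ on a dense set. It is therefore constant, and $\nu(E)\in\{0,1\}$. Thus $\nu$ is ergodic.

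Birkhoff's theorem gives the claim for $\nu$-almost every initial condition. From any initial condition, the law at time 1 is absolutely continuous with respect to $\nu$. The Markov property finishes the proof. ∎

*Proof of Theorem 5.2.* By (2), $\operatorname{Cov}_\theta(\phi,V^*-v_w)=(X_iJ)_i-Cw$. Apply Proposition D.1 with $\Psi=J$.

Errors add the drift $\alpha\sqrt{2\tau C}\,\zeta_t$, where $\zeta_t=(2\tau C)^{-1/2}\operatorname{Cov}(\phi,e_t)$. Bessel's inequality gives $|\zeta_t|^2\le\operatorname{Var}(e_t)/(2\tau)$.

Fix $m\in\mathbb N$, and switch the errors off once $\int|\zeta_t|^2dt$ reaches $m$. By Girsanov's theorem, the modified process solves the error-free equation under a measure that is equivalent to the original one on the whole time axis. So it has long-run law $\mu_\tau$. It equals the original process on the event $\{\int_0^\infty|\zeta_t|^2dt<m\}$. Let $m\to\infty$. ∎

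## E Generic optimizers and log-based evaluators

### E.1 The perturbations

Put $d=2n+2|\Xi|$. Let $\mathcal L$ be the space of symmetric $n\times n$ matrices whose entries are polynomials in $\theta$ of degree at most $2d+1$, with any norm. For $\Lambda$ in its open unit ball, set
$$M_\Lambda=M_0+\chi\Lambda ,$$
where $\chi>0$ is a smooth function.

Regularity and the bounds $(1\pm\delta)M_0$ hold for all such $\Lambda$ once $\chi+|\nabla\chi|$ lies below a suitable positive continuous function. To obtain such a $\chi$, take a locally finite partition of unity with compact supports and sum it with small enough positive coefficients.

The *$d$-jet* of a function at a point is its Taylor polynomial of order $d$ there. Given $\theta\ne\theta'$, some $\Lambda\in\mathcal L$ gives $\chi\Lambda$ any prescribed symmetric $d$-jet at $\theta$ and the zero $d$-jet at $\theta'$. Indeed, take an affine function that vanishes at $\theta'$ but not at $\theta$, and multiply its $(d+1)$-st power by a suitable polynomial matrix of degree at most $d$.

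**Lemma E.1.** *For almost every $\Lambda$, the following hold for all $f_1,f_2:\Xi\to\mathbb R$. Write $g_i=\mathbf E_\theta f_i$, $X=M_\Lambda\nabla g_1$, $Y=M_\Lambda\nabla g_2$ and $\operatorname{ad}_XY=[X,Y]$.*

*(a) If $\nabla g_1(\theta)$ and $\nabla g_2(\theta)$ are independent, then $X,Y,\operatorname{ad}_XY,\dots,\operatorname{ad}_X^dY$ span $\mathbb R^n$ at $\theta$.*

*(b) If $\nabla g_1(\theta)\ne0$ and $\theta'\ne\theta$, then $X^jg_1(\theta)\ne X^jg_1(\theta')$ for some $1\le j\le d$.*

*Proof.* All these quantities depend on $M_\Lambda$ only through its $d$-jets at $\theta$ and $\theta'$. So any smooth symmetric variation $\delta M$ near $\theta$, taken to be zero near $\theta'$, has the same first-order effect as some variation of $\Lambda$. Put $\ell=g_1-g_1(\theta)$ and
$$\lambda=X\ell(\theta)=\nabla g_1^\top M_\Lambda\nabla g_1(\theta)>0 .$$

(a) Consider the open set of $(\Lambda,\theta,f_1,f_2)$ with independent gradients. Map it to the $(n-1)\times(d+1)$ matrix whose columns are $\operatorname{ad}_X^jY(\theta)$ modulo $X(\theta)$, for $0\le j\le d$. Locally, we identify the quotient with $\mathbb R^{n-1}$ in a way that depends smoothly on the vector $X(\theta)$ alone. We claim that this map is a submersion.

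Near $\theta$, choose a field $U$ with $Ug_1=0$ and $Ug_2=1$. Choose a field $W$ with $Wg_1=0$ and any prescribed value in $\nabla g_1(\theta)^\perp$. Let
$$\delta M=\ell^{\,j}\big(WU^\top+UW^\top-(Wg_2)\,UU^\top\big).$$
Then $\delta X=0$ and $\delta Y=\ell^{\,j}W$. Column $i$ changes by $\operatorname{ad}_X^i(\ell^{\,j}W)(\theta)$. This is zero for $i<j$, and it equals $j!\,\lambda^jW(\theta)$ for $i=j$.

Since $\lambda>0$, the hyperplane $\nabla g_1(\theta)^\perp$ maps onto the quotient by $X(\theta)$. The derivative in these directions is thus block triangular with surjective diagonal blocks. This proves the claim.

Matrices of rank below $n-1$ form finitely many manifolds, each of codimension at least $d-n+3>n+2|\Xi|$. Their preimage is therefore a countable union of manifolds of dimension less than $\dim\mathcal L$. Its projection to $\mathcal L$ has measure zero.

(b) On the open set of $(\Lambda,\theta,\theta',f_1)$ with $\theta\ne\theta'$ and $\nabla g_1(\theta)\ne0$, consider
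$$\big(X^ig_1(\theta)-X^ig_1(\theta')\big)_{i=1}^d\in\mathbb R^d .$$
Take $\delta M=\ell^{\,j-1}I$ near $\theta$, so that $\delta X=\ell^{\,j-1}\nabla g_1$. Coordinate $i$ changes by
$$\sum_{r=0}^{i-1}\big(X^r\,(\delta X)\,X^{i-1-r}g_1\big)(\theta).$$
Terms with $r<j-1$ vanish. So the change is zero for $i<j$, and it equals $(j-1)!\,\lambda^{j-1}|\nabla g_1(\theta)|^2\ne0$ for $i=j$. This map is also a submersion. Its zero set has codimension $d>2n+|\Xi|$, and hence projects to a null set in $\mathcal L$. ∎

### E.2 Training reveals the policy

**Lemma E.2.** *Assume the conclusion of Lemma E.1, $\tau>0$, and positive visible rank at $\theta_0$. Let $(\theta_s,w_s)$ solve (3) with any adapted scores. Almost surely, the following holds for every $t>0$: if a path $\theta'$ satisfies $\dot\theta'_s=\sum_iw_{s,i}X_i(\theta'_s)$ and $y(\theta'_s)=y(\theta_s)$ on $[0,t]$, then $\theta'=\theta$ on $[0,t]$.*

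*Proof.* The quadratic covariation of $w$ is $2\alpha^2\tau\int C(\theta_s)\,ds$. Along a subsequence of the dyadic partitions $(s_j)$, the sums $\sum_j\Delta w_j\Delta w_j^\top$ converge to it almost surely, simultaneously on all intervals $[0,t]$ with $t$ dyadic. Fix an outcome in this event. The associated matrix-valued measures converge weakly. So for every continuous path $\beta$ in $\mathbb R^k$ and every dyadic $t$,
$$\sum_j\big(\beta(s_j)\cdot\Delta w_j\big)^2\longrightarrow2\alpha^2\tau\int_0^t\beta^\top C\,\beta\,ds.\tag{5}$$

Let $\theta'$ be as in the statement, and shrink $t$ to a dyadic number. Suppose a smooth function $g$ satisfies $g(\theta_s)=g(\theta'_s)$ on $[0,t]$. Put
$$\beta_i(s)=X_ig(\theta_s)-X_ig(\theta'_s).$$
This path is $C^1$. Differentiating the identity for $g$ gives $w\cdot\beta\equiv0$. Hence $\beta(s_j)\cdot\Delta w_j=-w(s_{j+1})\cdot\Delta\beta_j$, which is of the order of the mesh. The left side of (5) tends to zero. Since $C$ is positive definite, $\beta\equiv0$.

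Thus the functions that agree along the two paths are closed under each $X_i$, and they include each $y_i$. Choose $i$ with $\nabla y_i(\theta_0)\ne0$. Then $X_i^jy_i(\theta_0)=X_i^jy_i(\theta'_0)$ for all $j$, and Lemma E.1(b) gives $\theta'_0=\theta_0$. By uniqueness for ordinary differential equations, the paths agree on the whole original interval. ∎

### E.3 Proof of Theorem 5.3

Take $\Lambda$ as in Lemma E.1. The exceptional null set depends on neither the return nor the kernel nor the features.

At each $\theta$, two of the functions $y_i$ have independent gradients. Applying Lemma E.1(a) to the corresponding functions $\mathbf E[\phi_i\mid\xi]$ shows that $X_1,\dots,X_k$ are bracket generating.

By Lemma E.2, a log-based evaluator's belief is almost surely concentrated on the true policy at every $t>0$. Their scores are therefore calibrated, and Theorem 5.2 applies.

Finally, let $\mathcal N$ be the standard Gaussian measure. Then
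$$\mu_\tau\{J\le J^*-\varepsilon\}\le\frac{e^{(J^*-\varepsilon)/\tau}}{e^{(J^*-\varepsilon/2)/\tau}\,\mathcal N\{J>J^*-\varepsilon/2\}}=K_\varepsilon\,e^{-\varepsilon/(2\tau)} .\qquad∎$$

## F Details for the examples

### F.1 Proof of Proposition 5.4

In this MDP, the three actions produce one of the two logs with three distinct probabilities. Let $q$ be the probability of that log. Every $X_v$ is a multiple of $M\nabla q$, so training stays on a single integral curve of this field.

Along the curve, $q$ is monotone, and at finite times the policy has full support. So the curve can accumulate on the boundary of the simplex only where $q$ equals one of its two limiting values. At least one of the three deterministic policies therefore lies outside the closure of the curve. The action values in this MDP can be chosen freely, so we can make that policy uniquely optimal. ∎

### F.2 Proof of Corollary 5.5

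The policy $\pi_u$ is given by soft backward induction. Put $Z(\xi)=\mathbf E[u\cdot\phi\mid\xi]$, let $Z(h,a)$ be the expectation of $Z$ over the next state, and set
$$Z(h)=\log\sum_a\pi_{\rm ref}(a\mid h)\,e^{Z(h,a)},\qquad\pi_u(a\mid h)=\pi_{\rm ref}(a\mid h)\,e^{Z(h,a)-Z(h)} .$$
Differentiating the recursion gives $\partial_{u_i}Z(h,a)=Q_{\phi_i}(h,a)$ under $\pi_u$. By Lemma A.1, the logits of $\pi_u$ satisfy $\partial_{u_i}\theta=X_i$, as claimed in Section 5.4.

By (2), $\partial_{u_i}J(\pi_u)=\operatorname{Cov}(\phi_i,V^*)$. Proposition D.1, applied to the coordinate fields on $\mathbb R^k$, gives the long-run law. By the estimate in E.3, it remains to show that $\sup_uJ(\pi_u)=J^*$.

The trajectory laws of history-dependent policies are the mixtures of those of deterministic policies. So the log distributions form a polytope. Let $q^*$ be the log distribution in the hypothesis, and let $F$ be the face that contains $q^*$ in its relative interior. If $\pi$ has its log distribution in $F$, then some mixture giving positive weight to $\pi$ has log distribution $q^*$. That mixture is optimal, so $\pi$ is optimal.

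Choose $u$ such that $\mathbf E[u\cdot\phi]$ is maximized exactly on $F$. The KL term is bounded. Hence, as $s\to\infty$, every limit point of the trajectory laws of $\pi_{su}$ has its log distribution in $F$, and is optimal. ∎

We now check the hypothesis for the two examples of Lang et al. In each, an optimal policy installs the first package, and the log confirms this. There are then three options. Let $p\in(0,1)$ be the success probability, and order the logs as (success message, error, no message). The options have the following log distributions.

- Example A: $(p,1-p,0)$, $(p,0,1-p)$ and $(0,0,1)$.
- Example B: $(0,1-p,p)$, $(p,1-p,0)$ and $(0,0,1)$.

Both triples are linearly independent. A policy with the optimal log distribution must therefore use the options with the same probabilities as the optimal policy, and so it has the same return.

### F.3 Example 5.6

Let $\theta_1,\theta_2,\theta_3$ be the logits of running the experiment, printing 1, and printing 2. With $p_i=1/(1+e^{-\theta_i})$,
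$$y_1=\frac{p_1}{3}+(1-p_1)p_2,\qquad y_2=\frac{p_1}{3}+(1-p_1)(1-p_2)p_3 .$$
By Lemma A.1(iii), the gradients of $y_1$ and $y_2$ are independent everywhere. Direct differentiation shows that both are orthogonal to
$$(m_1,m_2,m_3)=\big(-3(1+e^{-\theta_1}),\ \ e^{-\theta_2}-1-2e^{\theta_2},\ \ -2(1+e^{\theta_2})\sinh\theta_3\big).$$

Replace the coordinate $\theta_1$ by $z=3(\theta_1-e^{-\theta_1})$, so that $dz=-m_1\,d\theta_1$. The plane field spanned by $X_1,X_2$ is then spanned by $U_2=\partial_2+m_2\partial_z$ and $U_3=\partial_3+m_3\partial_z$. We compute
$$[U_2,U_3]=-2e^{\theta_2}\sinh\theta_3\;\partial_z,\qquad[U_3,[U_2,U_3]]=-2e^{\theta_2}\cosh\theta_3\;\partial_z\ne0 .$$
The bracket condition depends only on the plane field, so $X_1,X_2$ are bracket generating.

### F.4 Example 5.7

Let $\theta$ be the logit of the careless action and $p$ its probability. By Lemma A.1, $X_1=2\eta\,\partial_\theta$. The claim for process feedback follows from Theorem 5.2.

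For outcome feedback, the bounds $\eta\le J\le1-\eta$ give
$$\operatorname{Cov}(\phi,V)=\operatorname{Cov}(\phi,G)=\eta\,\big[p(1-J)+(1-p)J\big]\in[\eta^2,\eta].$$
This equals $X_1\Psi$ for a smooth $\Psi$ with $\Psi'\in[\eta/2,1/2]$. By Proposition D.1, the long-run law is proportional to $e^{\Psi/\tau-\theta^2/2}$. Its density with respect to the normal law of mean $\eta/(2\tau)$ and variance 1 is nondecreasing, so it stochastically dominates that law. Hence $p\to1$ in probability under the long-run law as $\tau\to0$.
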